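# Sharp Limits and Efficient Error Estimates for the Bee-Identification Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bee-identification problem, all $M$ words of a code are sent through a noisy channel and shuffled, and the receiver must undo the shuffle. Kiah, Vardy and Yao (2022) showed that the optimal joint decoder runs in polynomial time. They also bounded its error probability for a given code, but their sharper bounds take exponential time to evaluate. We ask how well this decoder can perform on a given code, and how hard it is to find out.

First, let $\beta$ be the error probability of the code when one word is decoded on its own. For $\beta\le 1/2$ and every $M$, we determine the least error probability of joint decoding over all codes and channels. It is at least $\beta^2$ and tends to $1-e^{\beta}\sqrt{1-2\beta}$ as $M$ grows. For fixed $\beta>1/2$, the probability of success is exponentially small in $M$, and we determine the best exponent.

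Next, for any code given as a list of words and any fixed discrete memoryless channel, we estimate both the error probability and the success probability to relative error $\epsilon$. The algorithms are randomized and use polynomially many arithmetic operations. Finally, we show that exact computation is #P-hard on the binary erasure channel, for every fixed rational erasure probability in $(0,1)$.

## I. Introduction

A camera photographs a hive in which each of $M$ bees carries its own barcode. Every barcode is read once, with noise and in no particular order, and each reading must be traced back to its bee. This is the *bee-identification problem* of Tandon, Tan and Varshney [1]. The readings may be decoded *independently*, or they may be decoded *jointly*, using the fact that each barcode occurs exactly once. The error exponents of both approaches were studied in [1] and by Tamir and Merhav [2], mainly for random and expurgated codes.

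Kiah, Vardy and Yao [3] turned to specific codes. They implemented the joint decoder with matching algorithms for the binary erasure channel (BEC) and the binary symmetric channel (BSC). To assess a given code, they proposed an upper bound on the error probability based on a permanent, and a lower bound based on a second-order permanent. These take $O(M2^M)$ and $O(M^{3/2}4^M)$ time to compute. Earlier, Shahi, Tuninetti and Devroye [4] had studied the asymptotics of a related problem through pairwise Bhattacharyya distances.

In this work, we ask what can be said about the joint decoder for a given code without exponential effort. The figure usually known for a code is its ordinary error probability $\beta$, so we first find the exact limit that $\beta$ places on joint decoding. A small $\beta$ can at best be squared, and there is a threshold at $\beta=1/2$. We then show that the error probability itself can be estimated to any relative accuracy in polynomial time, although computing it exactly is #P-hard.

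Our main tool is that the probability of correct identification is the volume of a convex body. This identity is not ours. It belongs to the theory of multiclass receiver operating characteristics, where it goes back to Scurfield [5] and to He and Frey [6]. Feng, Hong, Li and Wei [7] recently gave a general proof by mixed volumes. For $M=2$, our limit reduces to a known bound on the area under the ROC curve [8]. To our knowledge, it is new for every $M\ge3$.

The algorithms also draw on earlier ideas. The error estimator uses Karp–Luby sampling [9], with a case distinction like that of Karger [10], and its analysis refines the second-moment argument of [4]. The success estimator combines annealing (see [11]) with the random walk that Anari, Liu, Oveis Gharan and Vinzant [12] used to count bases of matroids. The hardness proof uses Valiant's interpolation method [13].

## II. Problem Definition

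Let $M\ge2$. Write $[M]=\{1,\dots,M\}$, and let $\mathbb S_M$ be the set of permutations of $[M]$. A code $\mathcal C$ consists of distinct words $x_1,\dots,x_M$ of length $n$. The channel has a finite set $\mathcal Y$ of output words, and $P_i(y)$ is the probability of receiving $y$ when $x_i$ is sent.

All codewords are sent independently, and the outputs are shuffled uniformly. For $\mathbf y\in\mathcal Y^M$ and $\sigma\in\mathbb S_M$, set $Q_\sigma(\mathbf y)=\prod_jP_{\sigma(j)}(y_j)$. The *joint decoder* returns a permutation that maximizes $Q_\sigma(\mathbf y)$. However it breaks ties, it succeeds with probability

$$P_{\rm correct}=\frac1{M!}\sum_{\mathbf y\in\mathcal Y^M}\max_\sigma Q_\sigma(\mathbf y).\tag{1}$$

We put $P_{\rm error}=1-P_{\rm correct}$. This is the definition in [3, Section II]. In [3, Section V] every tie counts as an error, and our lower bounds on $P_{\rm error}$ clearly persist under that convention.

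The average error probability of maximum-likelihood decoding of a single output is

$$\beta=1-\frac1M\sum_{y\in\mathcal Y}\max_iP_i(y).\tag{2}$$

In the algorithmic results, the code is given as a list of words. Running times count arithmetic operations on real numbers, including square roots, exponentials, logarithms and uniform random draws.

### A. Our Contributions

- For $\beta\le1/2$, we find the minimum of $P_{\rm error}$ over all codes and channels with given $M$ and $\beta$ (Theorem 3). For fixed $\beta>1/2$, we find the optimal rate of exponential decay of $P_{\rm correct}$ (Theorem 4).
- On a fixed discrete memoryless channel, we estimate $P_{\rm error}$ to relative error $\epsilon$ at the cost of $O(n/\epsilon^2)$ runs of the cubic-time joint decoder (Theorem 5).
- In the same setting, we estimate $P_{\rm correct}$ to relative error $\epsilon$ in $O(M^4n\epsilon^{-2}\log^3(M/\epsilon))$ expected time (Theorem 7). This holds even when $P_{\rm correct}$ is as small as $1/M!$.
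- For every fixed rational $0<p<1$, computing $P_{\rm error}$ exactly on ${\rm BEC}(p)$ is #P-hard (Theorem 10).

### B. A Volume Formula

We use the following facts about the mixed volume $V(L_1,\dots,L_M)$ of nonempty compact convex sets in $\mathbb R^M$ [14]. It is symmetric, continuous, monotone under inclusion, and linear in each argument under nonnegative Minkowski combinations. Also, $V(L,\dots,L)={\rm vol}(L)$, and the mixed volume of the segments $[0,v_j]$ is $|\det(v_1,\dots,v_M)|/M!$.

The *Brunn–Minkowski inequality* says that ${\rm vol}^{1/M}$ is concave under Minkowski combinations. The *Alexandrov–Fenchel inequality* says that

$$V(L,L',L_3,\dots,L_M)^2\ge V(L,L,L_3,\dots,L_M)\,V(L',L',L_3,\dots,L_M).$$

Let $e_1,\dots,e_M$ be the standard basis, and define

$$\Delta_y={\rm conv}\{0,P_1(y)e_1,\dots,P_M(y)e_M\},\qquad K=\sum_{y\in\mathcal Y}\Delta_y.$$

Thus $u\in K$ exactly when some randomized decoder for a single output, which may abstain, recovers $x_i$ with probability $u_i$ for every $i$. In particular, $K\subseteq[0,1]^M$. Also, $K$ is *down-closed*: if $u\in K$ and $0\le u'\le u$, then $u'\in K$.

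The next lemma is known (see [7, Theorem 2.22]). We include a proof because we need both identities.

**Lemma 1.** *We have $M!\,V(\Delta_{y_1},\dots,\Delta_{y_M})=\max_\sigma Q_\sigma(\mathbf y)$, even if the $P_i(y)$ are arbitrary nonnegative numbers. Consequently, $P_{\rm correct}={\rm vol}(K)$.*

*Proof.* By continuity, assume that all $P_i(y_j)$ are positive. Let $\sigma$ be a maximizer. Duality for the assignment problem gives positive numbers $a_j,b_i$ such that $P_i(y_j)\le a_jb_i$, with equality when $i=\sigma(j)$. Hence

$$[0,\,a_jb_{\sigma(j)}e_{\sigma(j)}]\subseteq\Delta_{y_j}\subseteq a_j\,{\rm conv}\{0,b_1e_1,\dots,b_Me_M\}.$$

The sets on the left and the sets on the right both have mixed volume $\prod_ja_j\prod_ib_i/M!=Q_\sigma(\mathbf y)/M!$. Monotonicity gives the first identity. Summing over $\mathbf y$ gives the second. ∎

## III. Joint Versus Independent Decoding

We first describe the channels that turn out to be extremal. A *list channel* outputs a set $J\subseteq[M]$, with $P_i(J)=w(J)$ for $i\in J$ and $P_i(J)=0$ otherwise. On such a channel all permutations of positive likelihood are equally likely. If $N$ is their number, then $P_{\rm correct}=\mathbb E[1/N]$.

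An erasure channel becomes a list channel when each output is replaced by the set of codewords consistent with it. This changes neither (1) nor (2).

Now take symmetric weights $\gamma_{ij}\ge0$ with $\sum_{j\ne i}\gamma_{ij}\le1$. On input $i$, the associated *graph channel* outputs $\{i,j\}$ with probability $\gamma_{ij}$, and otherwise outputs $\{i\}$.

**Lemma 2.** *Let ${\rm cyc}(\sigma)$ be the number of cycles of $\sigma$ of length at least two. On a graph channel, $P_{\rm correct}$ equals*

$$\Phi(\gamma)=\sum_{\sigma\in\mathbb S_M}\left(-\tfrac12\right)^{{\rm cyc}(\sigma)}\prod_{i:\,\sigma(i)\ne i}\gamma_{i\sigma(i)}.$$

*Proof.* Draw an arrow $i\to j$ when input $i$ produces $\{i,j\}$. The directed cycles of this graph are vertex-disjoint. If there are $\nu$ of them, then $N=2^\nu$. Expand $2^{-\nu}=(1-\frac12)^\nu$ as a sum over sets of cycles, and take expectations. ∎

### A. The Case $\beta\le1/2$

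The *pair channel* is the graph channel with all weights equal to $2\beta/(M-1)$. Its single-word error probability is $\beta$. Define numbers $c_k$ by

$$\sum_{k\ge2}c_kz^k=1-e^{z/2}\sqrt{1-z}.$$

The derivative of the right side is $\frac z2e^{z/2}(1-z)^{-1/2}$. So all $c_k$ are positive, $c_2=1/4$, and $\sum_kc_k=1$.

**Theorem 3.** *For every code of size $M$ and every channel with $\beta\le1/2$,*

$$P_{\rm error}\ \ge\ F_M(\beta):=\sum_{k=2}^Mc_k\frac{M!}{(M-k)!}\left(\frac{2\beta}{M-1}\right)^k\ \ge\ \frac M{M-1}\,\beta^2.$$

*The pair channel has $P_{\rm error}=F_M(\beta)$. Furthermore, $F_M(\beta)\to1-e^\beta\sqrt{1-2\beta}$ uniformly on $[0,1/2]$ as $M\to\infty$.*

*Proof.* Let $\bar K$ be the Minkowski average of the $M!$ images of $K$ under permutations of the coordinates. By Brunn–Minkowski, ${\rm vol}(K)\le{\rm vol}(\bar K)$. We show that $\bar K$ lies inside the body $K^*$ of the pair channel.

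Write $t^+=\max\{t,0\}$. The support function of $K$ is $h_K(r)=\sum_y\max_ir_i^+P_i(y)$, so it suffices to compare support functions at $r\ge0$. Fix $y$, and let $m$ maximize $P_m(y)$. For every $i$ we have $r_iP_i(y)\le r_mP_m(y)+(r_i-r_m)^+P_i(y)$. Therefore

$$\max_ir_iP_i(y)\le r_mP_m(y)+\sum_{i\ne m}(r_i-r_m)^+P_i(y).$$

Average this over all permutations of the entries of $r$, and sum over $y$. By (2), the terms $P_m(y)$ add up to $M(1-\beta)$, and the remaining terms $P_i(y)$ add up to $M\beta$. We obtain

$$\begin{aligned}h_{\bar K}(r)&\le(1-\beta)\sum_ir_i+\frac\beta{M-1}\sum_{i<j}|r_i-r_j|\\&=(1-2\beta)\sum_ir_i+\frac{2\beta}{M-1}\sum_{i<j}\max\{r_i,r_j\}=h_{K^*}(r).\end{aligned}$$

Hence $\bar K\subseteq K^*$. By Lemma 1, the pair channel maximizes $P_{\rm correct}$.

It remains to evaluate this maximum. Permutations without fixed points, weighted by $(-1/2)^{\rm cyc}$, have exponential generating function

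$$\exp\Big(-\frac12\sum_{m\ge2}\frac{z^m}m\Big)=e^{z/2}\sqrt{1-z}.$$

So in Lemma 2, the permutations that move exactly $k\ge2$ points contribute $-\binom Mk\,k!\,c_k\,(2\beta/(M-1))^k$. This gives $P_{\rm error}=F_M(\beta)$ for the pair channel.

The term $k=2$ of $F_M(\beta)$ is $M\beta^2/(M-1)$. Finally, $M!/((M-k)!(M-1)^k)$ is at most $2$ and tends to $1$ for each $k$. Since $\sum_kc_k=1$, the uniform limit follows. ∎

The bound is also approached by a classical code on the BEC.

**Example 1.** Use the binary simplex code of size $M\ge4$ on ${\rm BEC}(p)$ with $0<p<1$, and put $t=p^{M/2}$. A given wrong codeword is consistent with an output with probability $t$. Two given wrong codewords are both consistent with probability $t^{3/2}$. Hence

$$\beta\ge\tfrac12\left[(M-1)t-\tbinom{M-1}2t^{3/2}\right].$$

On the other hand, $1-1/N\le(N-1)/2$, and at most $M^k$ permutations move exactly $k$ points. So

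$$P_{\rm error}\le\tfrac12\tbinom M2t^2+\tfrac12\sum_{k\ge3}(Mt)^k.$$

Thus $P_{\rm error}\sim M\beta^2/(M-1)$ whenever $M\sqrt t\to0$. This covers fixed $p$ with $M\to\infty$, and fixed $M$ with $p\to0$.

### B. The Case $\beta>1/2$

For $1/2<\beta<1$, define

$$I(\beta)=\max_{\theta>0}\left\{\ln\frac\theta{1-e^{-\theta}}-\theta(1-\beta)\right\}.$$

The expression in braces starts from $0$ with slope $\beta-1/2$ and tends to $-\infty$. So the maximum is attained and is positive.

**Theorem 4.** *For every code of size $M$ and every channel with $\beta>1/2$, we have $P_{\rm correct}\le e^{-MI(\beta)}$. Conversely, for each fixed $\beta\in(1/2,1)$, there are channels with $M$ inputs whose single-word error probabilities tend to $\beta$ and for which $P_{\rm correct}=e^{-MI(\beta)+o(M)}$.*

*Proof.* Put $a=1-\beta$. No single-word decoder has average success probability above $a$. So $K\subseteq\{u\in[0,1]^M:\sum_iu_i\le aM\}$, and for every $\theta>0$,

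$${\rm vol}(K)\le\int_{[0,1]^M}e^{\theta(aM-\sum_iu_i)}\,du=\left(e^{\theta a}\,\frac{1-e^{-\theta}}\theta\right)^M.$$

This proves the upper bound.

For the converse, let $\theta$ be the maximizer and put $q=1-e^{-\theta}$. The first-order condition says that the density $\theta e^{-\theta u}/q$ on $[0,1]$ has mean $a$. This is the density of $f(\xi)$, where $\xi$ is uniform on $[0,1]$ and $f$ is the decreasing function

$$f(x)=-\frac1\theta\ln\bigl(1-q(1-x)\bigr)=\sum_{m\ge1}\lambda_m(1-x)^m,\qquad\lambda_m=\frac{q^m}{m\theta}.$$

The $\lambda_m$ are positive and sum to $f(0)=1$.

Define a channel as follows. On input $i$, draw $m$ with probability $\lambda_m$. Output $i$ together with $\min\{m,M\}$ independent uniform elements of $[M]$, in uniformly random order. With probability tending to one the listed elements are distinct, and then each is equally likely to be the input. So the single-word success probability tends to $\sum_m\lambda_m/(m+1)=\int_0^1f=a$.

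The decoder that returns the smallest listed element recovers input $j$ with probability at least $f_j:=f((j-1)/M)$. The body $K$ is convex, down-closed and invariant under permutations. It contains $(f_1,\dots,f_M)$. It also contains $(a,\dots,a)$, because the average of the $f_j$ is at least $a$. Hence, for $0<\delta<1$, it contains every nonnegative vector whose $j$th largest entry is at most $(1-\delta)f_j+\delta a$ for all $j$.

Let $U=(f(\xi_1),\dots,f(\xi_M))$, with the $\xi_j$ independent and uniform. By the Glivenko–Cantelli theorem, the continuity of $f$, and the law of large numbers, the following both hold with probability tending to one:

- the $j$th largest entry of $U$ is at most $f_j+\delta a$ for all $j$;
- $\sum_jU_j\ge(a-\delta)M$.

On this event $(1-\delta)U\in K$, and the density of $U$ is at most $e^{M(I(\beta)+\theta\delta)}$. So for large $M$,

$${\rm vol}(K)\ge\tfrac12(1-\delta)^Me^{-M(I(\beta)+\theta\delta)}.$$

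Let $\delta\to0$. The upper bound, applied with the same $\theta$, gives the matching estimate. ∎

## IV. Estimating the Probability of Erroneous Identification

In this section and the next, the channel is a fixed discrete memoryless channel, and $0<\epsilon\le1$.

Let $T$ be the matrix with zero diagonal and entries $T_{ij}=\sum_y\sqrt{P_i(y)P_j(y)}$ for $i\ne j$. For the BEC and the BSC, adding the identity to $T$ gives the matrices whose permanents are the upper bounds of [3]. Each entry is a product over the $n$ positions, so $T$ is computed in $O(M^2n)$ time.

Put $S=\sum_{i,j}T_{ij}^2$. If $S=0$, then $P_{\rm error}=0$, so assume that $S>0$. When $S>1/4$, direct simulation will suffice. Otherwise errors may be very rare, and we plant one.

**Cycle Sampling Estimator (CSE).**

INPUT: A code with $0<S\le1/4$.

OUTPUT: A random number in $[0,S]$ with mean $P_{\rm error}$.

1. Draw $k\ge2$ with probability $2^{1-k}$. If ${\rm tr}(T^k)=0$, return $0$.
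2. Draw $(i_1,\dots,i_k)$ with probability $T_{i_1i_2}\cdots T_{i_ki_1}/{\rm tr}(T^k)$. If an index repeats, return $0$. Otherwise let $\kappa\in\mathbb S_M$ be the cycle $(i_1\,i_2\cdots i_k)$.
3. For each $i$, independently draw $y_i$ with probability proportional to $\sqrt{P_i(y_i)P_{\kappa(i)}(y_i)}$.
4. Shuffle the $y_i$ and run the joint decoder. Let $\tau(i)$ be the index that it assigns to $y_i$.
5. If $\tau\ne{\rm id}$ and $\kappa$ is the cycle of $\tau$ through its smallest moved point, return
$$\frac{2^{k-1}\,{\rm tr}(T^k)}k\sqrt{\frac{Q_{\rm id}(\mathbf y)}{Q_\kappa(\mathbf y)}}.$$
Otherwise return $0$.

**Theorem 5.** *On a fixed discrete memoryless channel, $P_{\rm error}$ can be estimated within a factor $1\pm\epsilon$, with probability at least $3/4$, in expected time $O(n\epsilon^{-2}(M^3+M^2n))$.*

We need the following lemma, which is proved in Section IV-A.

**Lemma 6.** *Let $\Lambda=\ln(6M/\sqrt S)$. Then $P_{\rm error}\ge\min\{S,1/4\}/(800\Lambda)$.*

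*Proof of Theorem 5.* We first check the output of CSE. Suppose that $Q_{\rm id}(\mathbf y)>0$. Every cycle $\kappa$ of an optimal $\tau$ satisfies $Q_\kappa\ge Q_{\rm id}$, since otherwise deleting it would improve $\tau$. As $T$ is symmetric, ${\rm tr}(T^k)\le S^{k/2}\le2^{2-k}S$. So the output lies in $[0,S]$.

A cycle of length $k$ arises from $k$ sequences in Step 2. Hence the pair $(\kappa,\mathbf y)$ is drawn with probability

$$\frac{k\sqrt{Q_{\rm id}(\mathbf y)Q_\kappa(\mathbf y)}}{2^{k-1}\,{\rm tr}(T^k)}.$$

Each $\tau\ne{\rm id}$ selects exactly one cycle in Step 5. The mean of the output is therefore $\sum_{\mathbf y}Q_{\rm id}(\mathbf y)\Pr(\tau\ne{\rm id}\mid\mathbf y)=P_{\rm error}$.

If $S\le1/4$, we average independent runs of CSE. If $S>1/4$, we average the error indicators of independent direct simulations. A variable in $[0,b]$ with mean $\mu$ has variance at most $b\mu$. So by Lemma 6, one sample has variance at most $3200\Lambda P_{\rm error}^2$ in both cases. By Chebyshev's inequality, $\lceil12800\Lambda/\epsilon^2\rceil$ samples suffice.

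On a fixed channel, every positive $T_{ij}$ is at least $e^{-O(n)}$, and $\ln M=O(n)$. Hence $\Lambda=O(n)$. Steps 1 and 2 take $O(kM^3)$ time using the powers of $T$, and $\mathbb Ek=3$. Step 3 is carried out position by position. Step 4 takes $O(M^3+M^2n)$ time by the Hungarian method, as in [3]. ∎

**Remark.** Theorem 5 also holds when ties count as errors. In that case, replace Steps 4 and 5 by a fixed shortest-path procedure that selects a cycle with likelihood at least $Q_{\rm id}$ whenever one exists. Return the same value as before if it selects $\kappa$, and $0$ otherwise. The proof is unchanged.

### A. Proof of Lemma 6

For $i\ne j$, define

$$\omega_{ij}=\sum_{y,y'}\min\{P_i(y)P_j(y'),\,P_j(y)P_i(y')\},\qquad\Omega=\sum_{i<j}\omega_{ij}.$$

*A lower bound on $\Omega$.* Fix a pair with $T_{ij}>0$, and let $\xi(y)=\frac12\ln(P_j(y)/P_i(y))$. Let $\xi,\xi'$ be its values at two independent samples from $\sqrt{P_iP_j}/T_{ij}$. Then

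$$\omega_{ij}=T_{ij}^2\,\mathbb Ee^{-|\xi-\xi'|}.\tag{3}$$

Put $b=\ln(4/T_{ij})>1$. Since $\mathbb Ee^{\pm\xi}\le1/T_{ij}$, Markov's inequality gives $\Pr(|\xi|\le b)\ge1/2$. Split $[-b,b]$ into at most $3b$ intervals of length at most one. By Cauchy–Schwarz, $\xi$ and $\xi'$ fall in the same interval with probability at least $1/(12b)$. Thus $\omega_{ij}\ge T_{ij}^2/(33b)$.

The ordered pairs with $T_{ij}^2\ge S/(2M^2)$ carry at least half of $S$, and they have $b\le\Lambda$. Therefore

$$\Omega\ge\frac S{132\Lambda}.\tag{4}$$

*A second moment.* Let $Y_i$ be the output of $x_i$, and set

$$X_{ij}=\min\left\{1,\frac{P_j(Y_i)P_i(Y_j)}{P_i(Y_i)P_j(Y_j)}\right\},\qquad X=\sum_{i<j}X_{ij}.$$

Then $\mathbb EX=\Omega$. The kernel $e^{-|u-v|}$ is positive semidefinite with unit diagonal. So Cauchy–Schwarz gives $\mathbb Ee^{-|u-\xi'|}\le(\mathbb Ee^{-|\xi-\xi'|})^{1/2}$ for every real $u$. By (3),

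$$\mathbb E[X_{ij}\mid Y_i=y]=\sqrt{\frac{P_j(y)}{P_i(y)}}\;T_{ij}\,\mathbb Ee^{-|\xi(y)-\xi'|}\le\sqrt{\omega_{ij}\frac{P_j(y)}{P_i(y)}}.$$

If $P_j(y)=0$, the conditional expectation is zero and the final bound still holds.

For distinct $i,j,k$, the variables $X_{ij}$ and $X_{ik}$ are independent given $Y_i$. Hence $\mathbb E[X_{ij}X_{ik}]\le\sqrt{\omega_{ij}\omega_{ik}}\,T_{jk}$. The operator norm of $T$ is at most $\sqrt S$, so these terms sum to at most $2\Omega\sqrt S$. Disjoint pairs are independent, and $X_{ij}^2\le X_{ij}$. Altogether,

$$\mathbb EX^2\le\Omega^2+\Omega+2\Omega\sqrt S.$$

*Conclusion.* Let $\pi$ be the posterior distribution of the permutation. The posterior probability of the true permutation is at most $1/(1+X)$. Its mean is

$$\mathbb E\sum_\sigma\pi(\sigma)^2\ge\bigl(\mathbb E\max_\sigma\pi(\sigma)\bigr)^2\ge1-2P_{\rm error}.$$

Using Cauchy–Schwarz once more,

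$$2P_{\rm error}\ge\mathbb E\frac X{1+X}\ge\frac{(\mathbb EX)^2}{\mathbb EX+\mathbb EX^2}\ge\frac\Omega{2+\Omega+2\sqrt S}.$$

By (4), $1/P_{\rm error}\le2+528\Lambda(1+\sqrt S)/S$. After multiplication by $\min\{S,1/4\}$, the right side is at most $\frac12+792\Lambda\le800\Lambda$. ∎

## V. Estimating the Probability of Correct Identification

Theorem 5 says little about $P_{\rm correct}$ when it is tiny, as it is in Theorem 4. Lemma 1 suggests a general volume algorithm [15], but $K$ is a sum of exponentially many simplices. We work directly with channel outputs instead.

Add a *blank* output $*$, and set $P_i(*)=s$ for all $i$, where $s\ge0$ is a parameter. Let $Z(s)$ be the sum of $\max_\sigma Q_\sigma(\mathbf y)$ over $\mathbf y\in(\mathcal Y\cup\{*\})^M$. Let $\mu_s$ be the probability distribution proportional to these terms.

With $\Delta={\rm conv}\{0,e_1,\dots,e_M\}$, Lemma 1 gives $Z(s)=M!\,{\rm vol}(K+s\Delta)$. In particular, $Z(0)=M!\,P_{\rm correct}$. Since $\Delta\subseteq K\subseteq M\Delta$,

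$$s^M\le Z(s)\le(s+M)^M,\qquad Z(0)\le Z(s)\le(1+s)^MZ(0).\tag{5}$$

So $Z(s)$ is nearly known for large $s$, and we lower $s$ gradually. An *update at $s$* picks $j\in[M]$ uniformly and redraws $y_j$ from its conditional distribution under $\mu_s$. We use the parameters

$$h=\frac1{\sqrt M},\qquad s_t=\frac{8M^2}\epsilon e^{-th},\qquad\ell=\left\lceil\sqrt M\ln\frac{64M^3}{\epsilon^2}\right\rceil,$$

$$m=\left\lceil\frac{20\ell}{\epsilon^2}\right\rceil,\qquad R=\left\lceil M\ln\left(8m\ell\sqrt{M+1}\right)\right\rceil.$$

**Blank Annealing Estimator (BAE).**

INPUT: A code and an accuracy $\epsilon$.

OUTPUT: An estimate of $P_{\rm correct}$.

1. Start from $\mathbf y=(*,\dots,*)$.
2. For $t=0,\dots,\ell-1$ in turn, perform $R$ updates at $s_t$, and record the number $B_t$ of blanks.
3. Carry out Steps 1 and 2 independently $m$ times. Let $\hat\rho_t$ be the average of $e^{-hB_t}$ over these runs.
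4. Return $(s_0^M/M!)\prod_t\hat\rho_t$.

**Theorem 7.** *On a fixed discrete memoryless channel, BAE estimates $P_{\rm correct}$ within a factor $1\pm\epsilon$, with probability at least $3/4$, in expected time $O(M^4n\epsilon^{-2}\log^3(M/\epsilon))$.*

### A. Mixing of the Updates

Let $s>0$, and let $(Y_1,\dots,Y_M)$ have the exchangeable distribution $\mu_s$.

**Lemma 8.** *Let $1\le j<M$, and let $g$ be any real function. Given $Y_1,\dots,Y_{j-1}$, the covariance of $g(Y_j)$ and $g(Y_{j+1})$ is nonpositive.*

*Proof.* Put $K_s=K+s\Delta$. By Lemma 1 and linearity, the conditional probability of $(Y_j,Y_{j+1})=(y,y')$ is proportional to

$$V(\Delta_y,\Delta_{y'},\Delta_{Y_1},\dots,\Delta_{Y_{j-1}},K_s,\dots,K_s).$$

After adding a constant, we may assume that $g\ge0$. Apply Alexandrov–Fenchel with $L=\sum_yg(y)\Delta_y$ and $L'=K_s$. It gives $(\mathbb Eg(Y_j))^2\ge\mathbb E[g(Y_j)g(Y_{j+1})]$ for the conditional distribution. ∎

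Take $j=1$, and let $g$ be the indicator of a blank. Then the number $B$ of blanks has variance at most $M/4$. This variance is the second derivative of $\ln Z$ with respect to $\ln s$. So for all $s>0$,

$$Z(se^h)\,Z(se^{-h})\le e^{1/4}Z(s)^2.\tag{6}$$

The next lemma is the analogue of the spectral gap bound in [12, Theorem 1.1].

**Lemma 9.** *Let $\mathsf G$ be the transition operator of one update at $s$. If $f$ is symmetric in its $M$ arguments and has mean zero, then $\|\mathsf G^Rf\|\le e^{-R/M}\|f\|$ in $L^2(\mu_s)$.*

*Proof.* Put $f_j=\mathbb E[f\mid Y_1,\dots,Y_j]$ and $v_j=\mathbb E(f_j-f_{j-1})^2$. Fix $j<M$ and condition on $Y_1,\dots,Y_{j-1}$. Then $D=f_{j+1}-f_{j-1}$ is a symmetric function of $(Y_j,Y_{j+1})$ with mean zero. Its conditional means given $Y_j$ and given $Y_{j+1}$ are $g(Y_j)=f_j-f_{j-1}$ and $g(Y_{j+1})$, for the same function $g$. By Lemma 8,

$$0\le\mathbb E\bigl(D-g(Y_j)-g(Y_{j+1})\bigr)^2\le\mathbb ED^2-2\,\mathbb Eg(Y_j)^2.$$

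Averaging gives $v_j+v_{j+1}\ge2v_j$. Hence $\|f\|^2=\sum_jv_j\le Mv_M$.

By symmetry, $v_M=\|f\|^2-\langle f,\mathsf Gf\rangle$. The operator $\mathsf G$ is an average of orthogonal projections, and it preserves the symmetric functions of mean zero. Its eigenvalues on that subspace therefore lie in $[0,1-1/M]$. ∎

### B. Correctness and Running Time of BAE

*Ideal samples.* Suppose first that all recorded values are independent, and that $B_t$ is distributed as $B$ under $\mu_{s_t}$. Then $e^{-hB_t}$ has mean $\rho_t=Z(s_{t+1})/Z(s_t)$. By (6), its variance is at most $(e^{1/4}-1)\rho_t^2\le0.3\rho_t^2$.

So $W=\prod_t(\hat\rho_t/\rho_t)$ has mean one and variance at most $(1+0.3/m)^\ell-1\le0.016\epsilon^2$. Thus $|W-1|\le\epsilon/2$ with probability at least $7/8$. The output divided by $P_{\rm correct}$ is

$$W\cdot\frac{s_0^M}{Z(s_0)}\cdot\frac{Z(s_\ell)}{Z(0)}.$$

By (5) and $s_\ell\le\epsilon/(8M)$, the last two factors lie in $[e^{-\epsilon/8},1]$ and $[1,e^{\epsilon/8}]$, respectively. The product is within $1\pm\epsilon$ whenever $|W-1|\le\epsilon/2$.

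*Actual samples.* Let $\delta=\sqrt{M+1}\,e^{-R/M}$. The initial state has a symmetric density with respect to $\mu_{s_0}$, with squared norm $Z(s_0)/s_0^M\le e^{1/8}$. By Lemma 9, the state after stage $0$ is within total variation distance $\delta$ of $\mu_{s_0}$.

Now suppose that the state after stage $t$ has distribution $\mu_{s_t}$. For $0\le b\le M$, let $\phi_b=\mathbf 1\{B=b\}\,\mu_{s_t}/\mu_{s_{t+1}}$. These functions are symmetric, and (6) gives $\sum_b\|\phi_b\|^2\le e^{1/4}$ in $L^2(\mu_{s_{t+1}})$.

Consider the joint distribution of $B_t$ and the state after stage $t+1$. By reversibility and Lemma 9, its distance from the product of the distribution of $B_t$ and $\mu_{s_{t+1}}$ is at most

$$\frac12\sum_b\|\mathsf G^R\phi_b-\mathbb E\phi_b\|\le\frac12e^{-R/M}\sqrt{M+1}\;e^{1/8}\le\delta.$$

By induction over the stages, the recorded values are jointly within distance $m\ell\delta\le1/8$ of ideal samples. So BAE succeeds with probability at least $3/4$.

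*Running time.* We maintain an optimal matching, with dual variables, for the costs $-\ln P_i(y_j)$. Pairs of zero likelihood are omitted. When $s$ changes, only the dual variables of the blanks need to be shifted.

To update $y_j$, delete it. Let $r_i$ be the largest likelihood of a matching of the remaining outputs to $[M]\setminus\{i\}$. Such a matching is obtained from the current one along a shortest alternating path from the freed codeword to $i$. So one run of Dijkstra's algorithm on the reduced costs finds all $r_i$ in $O(M^2)$ time.

We must then draw $y$ with probability proportional to $\max_ir_iP_i(y)$. Draw $i$ with probability proportional to $r_i$. Let $y=*$ with probability $s/(1+s)$, and otherwise obtain $y$ by sending $x_i$ through the channel. Accept if $i$ is the smallest index maximizing $r_iP_i(y)$, and otherwise try again.

One trial yields an accepted $y$ with probability $\max_ir_iP_i(y)/((1+s)\sum_ir_i)$, as required. These probabilities sum to at least $\max_ir_i/\sum_ir_i\ge1/M$, and a trial costs $O(Mn)$. One Hungarian augmentation then restores the optimal matching in $O(M^2)$ time.

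An update therefore takes $O(M^2n)$ expected time. There are $m\ell R=O(M^2\epsilon^{-2}\log^3(M/\epsilon))$ updates, and Theorem 7 follows. ∎

## VI. Hardness of Exact Computation

**Theorem 10.** *Fix a rational $0<p<1$. Computing $P_{\rm error}$ on ${\rm BEC}(p)$, for a binary code given as a list of words, is #P-hard under polynomial-time Turing reductions.*

*Proof.* Counting the perfect matchings of a 3-regular bipartite graph $H$ is #P-hard [16]. Form a graph $G$ by replacing each edge $uv$ of $H$ with two paths of length two from $u$ to $v$. We call these four new edges a *gadget*.

The graph $G$ has no triangles. Identify its vertex set with $[M]$. Let $E_2$ contain one edge from each gadget, let $E_1$ contain the other edges, and let $E_0$ contain the nonadjacent pairs. Define weights $\gamma$ to be $0$ on $E_0$, $z$ on $E_1$, and $-z$ on $E_2$. We show that an oracle for $P_{\rm error}$ yields the polynomial $\Phi(\gamma)$ of Lemma 2, and that this polynomial counts the perfect matchings of $H$.

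*A polynomial identity.* For a list channel, put $\chi_A=\sum_{J\supseteq A}w(J)$, so that $\chi_A=1$ for singletons. By (1), $P_{\rm correct}$ is a polynomial in the $w(J)$. By Möbius inversion, it is a polynomial $\Psi$ in the $\chi_A$ with $|A|\ge2$, and $\Psi$ depends only on $M$.

Set $\chi_{\{i,j\}}=\gamma_{ij}$, and $\chi_A=0$ for $|A|\ge3$. Then $\Psi=\Phi(\gamma)$ for all small positive weights, by Lemma 2. Hence this holds identically in the weights.

*Interpolation.* Describe a column of a binary codebook by the set of words that have a one in it. A column *splits* $A$ if the words in $A$ do not all agree in it. On an erasure channel, $\chi_A$ is the product of the erasure probabilities of the columns that split $A$.

For each $l\in\{0,1,2\}$ and each pair $\{u,v\}\in E_l$, take the columns $\{u\}$ and $\{v\}$ with erasure probability $a_l$, and the column $\{u,v\}$ with erasure probability $b_l$. The resulting words are distinct. Their success probability is a polynomial in these six variables, of degree at most $M^3$ in each.

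On ${\rm BEC}(p)$, repeating a column $t$ times gives it erasure probability $p^t$. So the oracle evaluates this polynomial on the grid $\{p,p^2,\dots,p^{M^3+1}\}^6$, and we recover its coefficients in polynomial time.

Now substitute $b_l=1/a_l$ formally. For $|A|\ge2$, the three columns of a pair $\{u,v\}\in E_l$ contribute to $\chi_A$ the factor

$$\begin{cases}a_l^2&\text{if }A=\{u,v\},\\a_l&\text{if }A\supsetneq\{u,v\},\\1&\text{otherwise.}\end{cases}$$

The result of the substitution is therefore a polynomial in $a_0,a_1,a_2$, and we may set $a_0=0$. Since $G$ has no triangles, every $\chi_A$ then vanishes unless $A$ is an edge of $G$. What remains is $\Phi$ with weight $a_1^2$ on $E_1$ and $a_2^2$ on $E_2$. Setting $a_1^2=z$ and $a_2^2=-z$ gives $\Phi(\gamma)$.

*Evaluation.* Say that a permutation *crosses* a gadget if one of its cycles of length at least three uses exactly one of the gadget's two paths. The middle vertex of the other path is then a fixed point. Switching to the other path in the first crossed gadget is a sign-reversing involution. So only permutations that cross no gadget contribute to $\Phi(\gamma)$.

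In such a permutation, the gadget of $uv$ holds one of the following:

- no cycle, with weight $1$;
- one transposition through $u$, with total weight $2(-z^2/2)=-z^2$, or likewise through $v$;
- two transpositions, or a cycle of length four, with total weight $2(z^4/4)+2(z^4/2)=\frac32z^4$.

Each vertex of $H$ is used by at most one gadget. Introduce commuting variables $\eta_u$ with $\eta_u^2=0$. Then $\Phi(\gamma)$ is the sum of the coefficients of

$$\prod_{uv}\left(1-z^2\eta_u-z^2\eta_v+\tfrac32z^4\eta_u\eta_v\right)=\prod_u\left(1-3z^2\eta_u\right)\prod_{uv}\left(1+\tfrac12z^4\eta_u\eta_v\right),$$

where $u$ ranges over the vertices and $uv$ over the edges of $H$. If $H$ has $2k$ vertices, this gives

$$\Phi(\gamma)=\sum_{\text{matchings }\mathcal M\text{ of }H}(z^4/2)^{|\mathcal M|}\,(1-3z^2)^{2k-2|\mathcal M|}.$$

At $z^2=1/3$, this is $18^{-k}$ times the number of perfect matchings of $H$. ∎

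## VII. Discussion and Future Work

- *Fixed channels.* Theorems 3 and 4 hold for every channel, but they are shown to be sharp over the class of all channels. Example 1 gives asymptotic sharpness on the BEC when $\beta\to0$. We do not know the optimal trade-off on a fixed BEC or BSC at constant $\beta$.
- *Ties as errors.* Theorems 7 and 10 concern the decoder that breaks ties. The erasure decoder of [3] instead declares failure at a tie. Its failure probability is covered by the remark in Section IV. Whether its success probability can be estimated to small relative error in polynomial time remains open.
- *Structured codes.* The codes in Theorem 10 are long and need not be linear. It would be interesting to know whether exact computation stays hard for linear codes, or for codes of positive rate.
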